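# Exact Prescribed-Time Control from a Single Output: Nonsingular Sliding Mode Stabilization under a Necessary and Sufficient Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact prescribed-time stabilization of a single-input chain of $n\ge2$ integrators when only $y=x_1$ is measured. The matched nonlinearity, the matched disturbance and the positive control gain are unknown. They are bounded by a known product $\psi(|y|)\varphi(\rho)$ of continuous nondecreasing functions, where $\rho=\max_{1\le j<n}|y^{(j)}|^{1/j}$, and the gain has a known positive lower bound. Controllers are finite-dimensional and locally bounded, and solutions are understood in the sense of Filippov. For $n=2$, the problem is solvable if and only if $\int^\infty r\,\mathrm dr/\varphi(r)=\infty$. For $n\ge3$, it is solvable if and only if $\varphi(r)/r^n$ has lower limit zero and finite upper limit as $r\to\infty$. In these cases a sliding mode controller of order $n+2$ makes $x=0$ stable, and every solution with a nonzero initial state reaches it for the first time at the prescribed instant and stays there. For bounded initial states and sufficiently small measurement noise, the error from that instant onward is of optimal order.

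## 1 Introduction

Finite-time stability [1] allows the settling time to grow with the initial condition. Fixed-time stability [2] bounds it uniformly, and prescribed-time control [3] lets the designer choose the bound. Exact prescribed-time control asks in addition that the state does not arrive early.

Exactness has been obtained with time-varying gains that diverge at the terminal time; see [4, 5] for recent results. The criteria in [5] exclude persistent perturbations, which can push the state to the origin too soon. Diverging gains are also fragile under measurement noise [6]. Among the nonsingular alternatives are integral sliding modes along a planned motion [7], periodic delayed feedback [8, 9], and homogeneous feedback tuned by the initial state [10]. These designs use the full state.

Ding and Zhou [11] recently proposed another alternative, based on the isochronism of simple harmonic motion (SHM). Their Theorem 2 concerns a second-order system with a measured state, known drift, known control gain and a bounded disturbance. It gives $x(t)=0$ for $t\ge T$. The settling time equals $T$ unless the first state vanishes at the end of the reaching phase, so exactness is claimed for almost all initial conditions.

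Less is known when only an output is measured. Prescribed-time output feedback for linear plants has been designed with diverging gains [12] and with delays [13], and fixed-time sliding mode output feedback is discussed in [14]. For nonlinear plants, Mazenc, Praly and Dayawansa [15] showed that global stabilization can fail because unmeasured states escape while the output stays bounded. The closest positive results use norm observers [16, 17] or homogeneity in the bi-limit [18]. The latter can give a uniform bound on the settling time, and in order two it covers the growth $|x_2|^p$ with $p<2$. These nonlinear results do not assign the arrival time.

This paper determines, for a natural family of uncertainty bounds, when the arrival time can be assigned by output feedback. There are three contributions.

1. Under the growth condition (G) below, a nonsingular controller that measures only $x_1$ achieves exact prescribed-time stabilization (Theorem 1). Compared with [11, Theorem 2], the order is arbitrary, only bounds on the drift and gain are known, and no nonzero initial condition is exceptional.
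2. Condition (G) is necessary among finite-dimensional, locally bounded controllers, even for fixed-time convergence alone (Theorem 2). Besides finite escape, there is a second obstruction, caused by fast oscillations of small amplitude.
3. On bounded sets of initial states, the same controller has accuracy of optimal order for $t\ge T$ under sufficiently small noise (Theorem 3).

Section 2 formulates the problem and recalls two tools. Section 3 develops the core idea. Section 4 contains the controller, the three theorems and examples, and Section 5 concludes.

## 2 Preliminary

### 2.1 Notation

For $x\in\mathbf R^n$, let
$$|x|=\max_i|x_i|,\qquad \|x\|_{\rm h}=\max_i|x_i|^{1/(n+1-i)},\qquad \rho(x)=\max_{i\ge2}|x_i|^{1/(i-1)}.$$
We write $\mathrm{sig}^p(s)=|s|^p\,\mathrm{sign}(s)$, with $\mathrm{sig}^0=\mathrm{sign}$, and $s_+=\max\{s,0\}$. The set-valued sign function is $\mathrm{Sign}$, with $\mathrm{Sign}(0)=[-1,1]$. The projection onto $[-R,R]$ is $\mathrm{sat}_R$. The Filippov regularization [19] of a function $G$ in all arguments other than time is $\mathcal F[G]$. Differential relations hold almost everywhere.

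### 2.2 Exact Prescribed-Time Stabilization by Output Feedback

Let $n\ge2$ and consider
$$\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=f(t,x)+g(t,x)u+d(t,x),\qquad y=x_1,\qquad x(0)=x_0.\tag{1}$$
Let $\psi,\varphi:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing, and let $\underline g:[0,\infty)\to(0,1]$ be continuous. These three functions are known. The plant is *admissible* if $f,g,d$ are Borel and
$$|f+d|\le F(x):=\psi(|x_1|)\varphi(\rho(x)),\qquad \underline g(|x|)\le g\le F(x).\tag{2}$$

A *nonsingular controller* is a finite-dimensional system
$$\dot\varepsilon=G(t,\varepsilon,y),\qquad u=K(t,\varepsilon,y),\qquad \varepsilon(0)=0,\tag{3}$$
where $G$ and $K$ are Borel and are bounded on bounded sets of $(\varepsilon,y)$, uniformly in $t\ge0$.

**Definition 1.** The controller (3) achieves *exact prescribed-time stabilization in time $T$* if the following hold for all admissible plants and all maximal Filippov solutions of (1), (3).

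- (a) The solution exists on $[0,\infty)$. For each $R$, the signals $x,\varepsilon,u$ have a common bound over all solutions with $|x_0|\le R$.
- (b) For each $\epsilon>0$ there is $\delta>0$, independent of the plant, such that $|x_0|\le\delta$ implies $\sup_t|x(t)|\le\epsilon$.
- (c) $x(t)=0$ for all $t\ge T$.
- (d) If $x_0\ne0$, then $x(t)\ne0$ for all $t<T$.

This implies exact fixed-time stability in the sense of [8, 11]. As in [11], stability refers to $x$, with the controller started at zero. Our growth condition is
$$\begin{cases}\displaystyle\int_0^\infty\frac{r\,\mathrm dr}{\varphi(r)}=\infty,& n=2,\\[3mm] \displaystyle\liminf_{r\to\infty}\frac{\varphi(r)}{r^n}=0\quad\text{and}\quad\limsup_{r\to\infty}\frac{\varphi(r)}{r^n}<\infty,& n\ge3.\end{cases}\tag{G}$$

Since the bounds in (2) are continuous, every Filippov solution satisfies
$$\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n\in[-F(x),F(x)]+[\underline g(|x|),F(x)]\,u,\tag{4}$$
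with $u\in\mathcal F[K]$ and $\dot\varepsilon\in\mathcal F[G]$. We call any solution of these inclusions a *relaxed solution*. Their right-hand side is convex, because a product of intervals is an interval. The positive results below are proved for all relaxed solutions. The negative result uses only Filippov solutions.

### 2.3 Exact Differentiation and Continuous Dependence

Both lemmas in this subsection are known. Short proofs are included for the forms we need. The first concerns the error dynamics of Levant's differentiator:
$$\dot e_i=e_{i+1}-\gamma_i\,\mathrm{sig}^{1-i/n}(e_1-\nu)\ \ (i<n),\qquad \dot e_n\in[-1,1]-\gamma_n\mathrm{Sign}(e_1-\nu).\tag{5}$$

**Lemma 1.** There are $\gamma_1,\dots,\gamma_n>0$ and $c_0\ge1$ such that every solution of (5) with $|\nu(t)|\le\bar\nu$ satisfies
$$\|e(t)\|_{\rm h}\le c_0\max\{\|e(0)\|_{\rm h},\bar\nu^{1/n}\}\quad(t\ge0),\qquad \|e(t)\|_{\rm h}\le c_0\bar\nu^{1/n}\quad(t\ge c_0\|e(0)\|_{\rm h}).$$

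**Proof.** By [20, 21], the gains can be chosen so that (5) with $\nu=0$ is strongly globally finite-time stable. It is homogeneous of degree $-1$ with weights $n,\dots,1$. An upper semicontinuous homogeneous inclusion with convex compact values that is strongly globally asymptotically stable has a homogeneous strict Lyapunov function, smooth off the origin [22]. Take such a function $L$ of degree one.

By compactness and upper semicontinuity, there are $c,\nu_0>0$ such that $\dot L\le-c$ on $\{L=1\}$ whenever $|\nu|\le\nu_0$. By homogeneity, $\dot L\le-c$ whenever $e\ne0$ and $|\nu|\le\nu_0L^n$. Since $L$ is equivalent to $\|\cdot\|_{\rm h}$, both estimates follow. ∎

**Lemma 2** (cf. [19, §§7–8]). Let $\Phi(t,\xi,\nu)$ be Borel, bounded on bounded sets and upper semicontinuous in $(\xi,\nu)$, with nonempty convex compact values. Suppose that all maximal solutions of $\dot\xi\in\Phi(t,\xi,0)$ from a compact set $X$ exist on $[0,\infty)$. Let $\xi_j$ be maximal solutions from $X$ with measurable inputs $\nu_j$, where $\sup|\nu_j|\to0$. Then a subsequence is defined on $[0,T]$ and converges uniformly there to a solution with $\nu=0$.

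**Proof.** The solutions, stopped when their norm first reaches an integer $B$, are equi-Lipschitz on $[0,T]$. By weak compactness of the derivatives, convexity and upper semicontinuity, their uniform limits solve the inclusion with $\nu=0$ up to the limiting stopping time.

Suppose that every $B$ were reached by time $T$ along a subsequence. A diagonal argument would then give a solution with $\nu=0$ that is unbounded on a subinterval of $[0,T]$, which is excluded. Thus the $\xi_j$ are eventually uniformly bounded on $[0,T]$, and the same limit argument proves the claim. ∎

## 3 Core Idea

We trap the state in a shell around the origin whose size follows a quarter period of an SHM. The outer wall forces arrival by time $T$, and the inner wall prevents earlier arrival. To implement this from the output, we show that (G) turns information about $y$ into bounds on $x$.

### 3.1 An Attracting and a Repelling Feedback

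We use an implicit Lyapunov function in the manner of [23, 24], built on the parametric Lyapunov equation [25]. Let $(A,b)$ be the matrix pair of the chain of $n$ integrators. Put $D=\mathrm{diag}(n,\dots,1)$ and
$$q(t)=\mathrm e^{-At}b,\qquad W=\int_0^\infty \mathrm e^{-t}qq^{\rm T}\mathrm dt>0,\qquad P=W^{-1}.$$
Integration by parts and the identity $t\dot q=(D-I)q$ give
$$AW+WA^{\rm T}+W=bb^{\rm T},\qquad DW+WD=\int_0^\infty(1+t)\mathrm e^{-t}qq^{\rm T}\mathrm dt.$$
Therefore
$$PA+A^{\rm T}P=Pbb^{\rm T}P-P,\qquad PD+DP>0.\tag{6}$$

Choose $\alpha>0$ so large that $D_\alpha=\mathrm{diag}(\alpha,\alpha+2,\dots,\alpha+2n-2)$ satisfies $PD_\alpha+D_\alpha P>0$. For $E(v)=D+\frac v{1+v}D_\alpha$, there are then $c_1,c_2>0$ such that
$$c_1P\le PE(v)+E(v)P\le c_2P\qquad(v\ge0).$$
Set $C=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}$, $\mu=8C/T$, $\lambda=c_2\mu$, and
$$\Delta(v)=\mathrm{diag}\big(\lambda^{i-1}v^{n+1-i}(1+v)^{\alpha+2i-2}\big)_{i=1}^n,\qquad Q(v,x)=x^{\rm T}\Delta(v)^{-1}P\Delta(v)^{-1}x.$$
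Since $v\Delta'=E\Delta$, we have
$$\partial\ln Q/\partial\ln v\le-c_1\qquad(x\ne0).\tag{7}$$
Hence $Q(V(x),x)=1$ defines a smooth function $V>0$ on $\mathbf R^n\setminus\{0\}$. With $V(0)=0$, it is continuous and radially unbounded.

For $x\ne0$, define
$$z=\Delta(V(x))^{-1}x,\quad \sigma(x)=b^{\rm T}Pz,\quad \beta(x)=\lambda^n(1+V(x))^{\alpha+2n},\quad \Gamma(x)=\frac{F(x)+\beta(x)|\sigma(x)|/2}{\underline g(|x|)}.$$
Because $z^{\rm T}Pz=1$, the function $\Gamma$ is bounded on bounded sets. Finally, let $S=\mathrm{diag}((-1)^{n-i})$ and $\tilde V(x)=V(Sx)$.

**Lemma 3.** We have $V\le C\tilde V$. Along (4), at points $x\ne0$:

1. if $u\in-\Gamma(x)\mathrm{Sign}(\sigma(x))$, then $\dot V\le-\mu(1+V)^2$;
2. if $u\in\Gamma(Sx)\mathrm{Sign}(\sigma(Sx))$, then $\dot{\tilde V}>0$.

**Proof.** Let $v=\tilde V(x)>0$. Each diagonal entry of $\Delta(Cv)$ is at least $C$ times that of $\Delta(v)$. Hence $Q(Cv,x)\le\lambda_{\max}(P)/(C^2\lambda_{\min}(P))=1$, and $V(x)\le Cv$.

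Along (4),
$$\dot z=\frac{\lambda(1+V)^2}{V}\Big(Az+\frac{b\,\dot x_n}\beta\Big)-\frac{\dot V}VE(V)z.$$
Differentiating $z^{\rm T}Pz=1$ and using (6) gives
$$\dot V=\frac{\lambda(1+V)^2}{z^{\rm T}(PE+EP)z}\Big(\sigma^2-1+\frac{2\sigma\dot x_n}\beta\Big).\tag{8}$$
In case 1, $\sigma\dot x_n\le-\beta\sigma^2/2$, so the last factor is at most $-1$.

For case 2, the vector $\tilde x=Sx$ obeys $\dot{\tilde x}=-A\tilde x+b\dot x_n$, and the bounds (2) are invariant under $S$. The last factor in (8) becomes $1-\sigma^2+2\sigma\dot x_n/\beta$, with $\sigma$ and $\beta$ evaluated at $\tilde x$. It is at least $1$. ∎

### 3.2 Lyapunov-Based Analysis

Combine the two feedbacks by setting $\kappa(0,r)=0$ and, for $x\ne0$,
$$\kappa(x,r)=\begin{cases}-\Gamma(x)\,\mathrm{sign}(\sigma(x)),&\tilde V(x)\ge r,\\ \Gamma(Sx)\,\mathrm{sign}(\sigma(Sx)),&\tilde V(x)<r.\end{cases}$$
Let $\iota(t)$ be the indicator function of $[0,T]$, and put $\chi(t)=\iota(t)\cos(\pi t/(2T))$.

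**Lemma 4.** Let $a(t)\in[0,1]$ be continuous and nondecreasing. Let $x$ satisfy (4) on an interval starting at $s$. Suppose that $u$ is as in case 1 of Lemma 3 when $\tilde V>a\chi$, and as in case 2 when $0<\tilde V<a\chi$. Then, on that interval:

1. $V(x(t))\le\max\{V(x(s)),Ca(t)\}$;
2. if $x(s)\ne0$ and $a(s)>0$, then $x(t)\ne0$ for $t<T$;
3. if $s\le T/2$, then $V(x(t))\le C\chi(t)$ for $t\ge3T/4$.

**Proof.** Fix $t$. On $[s,t]$, the inequality $V>Ca(t)$ implies $\tilde V>a\chi$, and hence $\dot V<0$. This proves item 1.

If $t<T$, then $a\chi\ge a(s)\chi(t)>0$ on $[s,t]$. Thus $\tilde V\ge\min\{\tilde V(x(s)),a(s)\chi(t)\}$ there, which proves item 2.

Whenever $V>C\chi$, we have $\dot V\le-\mu(1+V)^2$. This cannot last throughout $[T/2,3T/4]$, since $1/(1+V)$ would increase by at least $\mu T/4\ge2$. Also $\mu>C|\dot\chi|$, so the inequality $V\le C\chi$ persists once it holds. ∎

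**Remark 1.** Timing the arrival by a quarter period, and storing the size of the motion in an integrator started at zero, are ideas from [11]. There, exactness comes from an exact SHM equation for a power of the state. Here the SHM only sets the size of the shell, so differential inequalities suffice.

### 3.3 State Bounds from the Output

A *$U$-arc* is an absolutely continuous function $x$ with $\dot x_i=x_{i+1}$ for $i<n$ and $|\dot x_n|\le(1+U)F(x)$. Every solution of (4) with $|u|\le U$ is a $U$-arc.

The first lemma propagates a state bound. Its proof is Nagumo's argument [26] for $n=2$ and an interpolation of Landau–Kolmogorov type for $n\ge3$.

**Lemma 5.** Assume (G). For all $R,U,M\ge1$ there is $N\ge M$ such that every $U$-arc on an interval $[s,t]$ with $|x(s)|\le M$ and $|y|\le R$ satisfies $|x|\le N$.

**Proof.** *The case $n=2$.* On an excursion of $|x_2|$ above $M$, the output is monotone. Hence, during the excursion,
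$$\int_M^{|x_2|}\frac{r\,\mathrm dr}{\varphi(r)}\le(1+U)\psi(R)\int|\dot y|\,\mathrm dt\le2R(1+U)\psi(R).$$
By (G), this bounds $|x_2|$.

*The case $n\ge3$.* Choose $c$ so that every polynomial of degree less than $n$ that is bounded by $1$ on $[-1,0]$ has all derivatives at $0$ bounded by $c$. Put $B=c(R+3M+1)+1$. By the lower limit in (G), there is $r>\max\{M,B\}$ such that
$$(1+U)\psi(R)\varphi(r)\le l^{-n},\qquad l=B/r<1.$$
Suppose that $\rho(x)$ first reaches $r$ at a time $t'$. Extend $y$ to the left of $s$ by its Taylor polynomial of degree $n-1$. On $[t'-l,t']$ we then have $|y|\le R+3M$ and $|y^{(n)}|\le l^{-n}$.

The Taylor polynomial of degree $n-1$ at $t'$ is therefore bounded by $R+3M+1$ on this interval. It follows that $|y^{(j)}(t')|\,l^j\le B-1$ for $1\le j<n$. For some such $j$, however, the left side equals $(rl)^j\ge B$. This contradiction shows that $\rho(x)<r$ throughout. ∎

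The second lemma produces a state bound with no information on the initial state. It requires only that $y$ be close to some Lipschitz signal most of the time. It matters for the design that $\eta$ and $h$ do not depend on $\Lambda$.

**Lemma 6.** Assume (G). For all $R,U\ge1$ and $\delta>0$ there are $\eta\in(0,1/2]$ and $h>0$ such that, for every $\Lambda>0$, some $M\ge R+1$ has the following property. Let $x$ be a $U$-arc on a compact interval $I$ of length $\delta$, and let $w:I\to[-R,R]$ be $\Lambda$-Lipschitz. If
$$h\int_{\{t\in I:\ |y-w|>\eta\}}\psi(|y|+1)\,\mathrm dt\le1,\tag{9}$$
then $|y(s)|\le R+1$ and $|x(s)|\le M$ for some $s\in I$.

**Proof.** Take $I=[0,\delta]$. Call a time *bad* if $|y-w|>\eta$. In both cases below $h\ge8/\delta$, so the bad times have measure at most $\delta/8$.

*The case $n=2$.* Put
$$\eta=\frac12,\qquad v=\frac{8(R+1)}\delta,\qquad \tau=\min\Big\{\frac\delta4,\ \frac1{2(v+1)},\ \frac1{(1+U)\varphi(v+1)}\Big\},\qquad h=\frac2\tau.$$
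Each of $[0,\delta/4]$ and $[\delta/2,3\delta/4]$ contains a time that is not bad. The mean value theorem gives $s\le3\delta/4$ with $|x_2(s)|\le v$.

Suppose that $Y=|y(s)|>R+1$. By the choice of $\tau$, the bounds $|x_2|\le v+1$ and $|y-y(s)|\le1/2$ persist on $[s,\,s+\tau/\psi(Y+1/2)]$. All these times are bad, and $\psi(|y|+1)\ge\psi(Y+1/2)$ there. The left side of (9) is then at least $h\tau=2$, a contradiction. So $M=\max\{R+1,v\}$ works.

*The case $n\ge3$.* By the upper limit in (G), there is $B\ge2$ with
$$(1+U)\psi(R+2)\varphi(2r)\le Br^n\qquad(r\ge1).$$
Put $\eta=(8nB)^{-n}$ and $h=8/\delta$. Divide $I$ into equal intervals of length $\tau\le\min\{1,\eta/\Lambda\}$. In one of them, say $J$, the bad times have measure at most $\tau/8$. Let $w_0$ be a value of $w$ on $J$. The closed set
$$\mathcal E=\{t\in J:|y(t)-w_0|\le2\eta\}$$
has measure at least $7\tau/8$, and $|y|\le R+1$ on it. We show that $\rho(x)\le1/\tau$ somewhere on $\mathcal E$, so that $M=\max\{R+1,\tau^{1-n}\}$ works. Suppose not.

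Let $s\in\mathcal E$ lie in the first three quarters of $J$. Put $r=\rho(x(s))>1/\tau$ and $I_s=[s,\,s+1/(2Br)]$, so that $I_s\subset J$. As long as $|y^{(j)}-y^{(j)}(s)|\le r^j$ for all $0\le j<n$, we have $|y|\le R+2$, $\rho\le2r$ and $|y^{(j+1)}|\le Br^{j+1}$. By continuation, $|y^{(j)}-y^{(j)}(s)|\le r^j/2$ on $I_s$. In particular, for some $j\in\{1,\dots,n-1\}$,
$$|y^{(j)}|\ge r^j/2\quad\text{on }I_s.$$

We now use the classical sublevel set argument (see [27]). If $\mathcal E$ occupied more than half of $I_s$, then $\mathcal E\cap I_s$ would contain $j+1$ points with consecutive gaps at least $l=1/(4nBr)$. The mean value theorem for the divided difference of $y-w_0$ at these points would give
$$\frac{r^j}2\le j!\sum_{i=0}^j\frac{2\eta}{i!\,(j-i)!\,l^j}=2\eta(8nBr)^j\le\frac{r^j}{4nB},$$
which is false. So $\mathcal E$ occupies at most half of each $I_s$.

Cover the part of $\mathcal E$ in the first three quarters of $J$ from left to right by such intervals. Each new interval starts at the first point of $\mathcal E$ at or after the end of the preceding one. Finitely many suffice, because $\rho(x)$ is bounded on $J$, and their interiors are disjoint. Hence $\mathcal E$ has measure at most $\tau/2+\tau/4<7\tau/8$, a contradiction. ∎

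## 4 Exact Prescribed-Time Nonsingular Sliding Mode Control by Output Feedback

### 4.1 Design of the Control Law

The controller state is $\varepsilon=(\hat x,a,\ell)\in\mathbf R^{n+2}$, with $\varepsilon(0)=0$. The integer $k=\lfloor\ell_+\rfloor$ is called the *level*. With $\hat x_{n+1}=0$, the control law is
$$\begin{aligned}
u&=\mathrm{sat}_{U_k}\big(\kappa(\hat x,a\chi(t))\big),\\
\dot{\hat x}_i&=\hat x_{i+1}-\gamma_i\omega_k^i\,\mathrm{sig}^{1-i/n}\big(\hat x_1-\mathrm{sat}_{R_k}(y)\big),\qquad i=1,\dots,n,\\
\dot a&=\iota(t)\min\{1,|y|\}/T,\\
\dot\ell&=\frac{16}T\mathrm e^{-t/T}+\iota(t)\Big[H(|y|)+h_k\psi(|y|+1)\min\Big\{1,\frac{|y-\mathrm{sat}_{R_k}(\hat x_1)|}{\eta_k}\Big\}\Big],
\end{aligned}\tag{10}$$
where $H(s)=\sum_{j\ge0}p_j(s-R_j-1)_+$.

Assume (G). The constants are defined recursively. Put $\delta_k=2^{-k-4}T$ and $m_0=1$. Given $m_k$, proceed as follows.

1. Choose $R_k\ge m_k+2$ such that $V(x)\le C+\max_{|\xi|\le m_k+1}V(\xi)$ implies $|x|<R_k$. Put
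$$U_k=\sup_{0<|x|\le R_k}\Gamma(x),\qquad B_k=R_k+(1+U_k)\max_{|x|\le R_k}F(x),\qquad Z_k=(c_0R_k)^n.$$
2. Take $\eta_k$ and $h_k$ from Lemma 6 for $(R_k,U_k,\delta_k)$.
3. Put
$$\theta_k=\min\Big\{\frac1{4B_k},\ \frac1{2\,[16/T+H(R_k)+h_k\psi(R_k+1)]}\Big\},\qquad \omega_k=\frac{c_0(R_k+Z_k)}{\theta_k}.$$
4. Take $M_k$ from Lemma 6 for $\Lambda_k=\omega_k(1+\gamma_1)(R_k+Z_k)$. Take $N_k$ from Lemma 5 for $(R_k+2,U_k,M_k)$. Put
$$p_k=2(k+1)N_k,\qquad m_{k+1}=N_k+\omega_k^{n-1}Z_k.$$

We have $m_{k+1}>R_k\ge m_k+2$. Thus the sum defining $H$ is locally finite, and $H(R_k)$ involves only indices $j<k$. The recursion is therefore well defined. A bounded set of controller states meets only finitely many levels, so (10) is nonsingular. Note also that $U_k$ is nondecreasing, $\theta_k\le T/32$ and $\omega_k\ge B_k\ge1$.

**Theorem 1.** Let $T>0$ and assume (G). Then the controller (10) achieves exact prescribed-time stabilization in time $T$ for the plants (1), (2).

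**Proof.** Fix a maximal relaxed solution. Clearly $a$ is nondecreasing and $0\le a\le1$. Since $\ell$ is strictly increasing, it takes each integer value $k$ at no more than one time $t_k$. Put $t_k=\infty$ if that value is not reached. The discontinuities of (10) in $\ell$ thus affect only a null set of times.

*Step 1: The observer.* On level $k$, use the time $\omega_kt$. The variables $\zeta_i=\hat x_i/\omega_k^{i-1}$ then satisfy (5) with $\nu=\mathrm{sat}_{R_k}(y)$. If $|\hat x(t_k)|\le m_k$, Lemma 1 gives $|\zeta|\le Z_k$, and hence $|\hat x|\le m_{k+1}$. By induction these bounds hold on every level. They also give $|\dot{\hat x}_1|\le\Lambda_k$.

While the level is $k$ and $|x|\le R_k$, we have $|\dot x|\le B_k\le\omega_k^n$. The errors $e_i=(\hat x_i-x_i)/\omega_k^{i-1}$ then satisfy (5) with $\nu=0$ in the time $\omega_kt$, and $\|e\|_{\rm h}\le R_k+Z_k$. Under these conditions, $e$ vanishes within time $\theta_k$ and remains zero.

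*Step 2: Locking is permanent.* Say that the solution is *locked at $s$* if $\hat x(s)=x(s)$ and $|x(s)|\le m_k+1$, where $k$ is the level at $s$.

After such a time, and as long as $|x|<R_k$, Step 1 gives $\hat x=x$ on level $k$ and on all later levels. The saturations are then inactive, so Lemma 4 applies and gives $V(x)\le\max\{V(x(s)),C\}$. By the choice of $R_k$, the state cannot reach $|x|=R_k$. Moreover,
$$\dot\ell\le\frac{16}T\mathrm e^{-t/T}+\iota(t)H(R_k).\tag{11}$$
So a solution locked at $s$ is bounded, exists on $[0,\infty)$, and satisfies the hypotheses of Lemma 4 on $[s,\infty)$.

*Step 3: A state bound leads to locking.* Suppose that the level at $s$ is $k$ and $|x(s)|\le m_k$. We claim that the solution is locked at some $s'\in(s,s+T/16]$, with $|x-x(s)|\le1/2$ on $[s,s']$.

During a time $\theta_k$ on level $k$, the state moves by at most $1/4$ and $\ell$ increases by at most $1/2$. If the level is still $k$ at $s+\theta_k$, Step 1 proves the claim. Otherwise, repeat the argument from $t_{k+1}$, where $|x|\le m_k+1/4\le m_{k+1}$. This time $\ell$ starts at an integer, so the level cannot change within time $\theta_{k+1}$.

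*Step 4: The level rises before the output escapes.* Let $s\le t\le T$. We claim that
$$|y(s)|\le R_k+1,\quad |x(s)|\le M_k,\quad \ell(t)\le k+1\quad\Longrightarrow\quad |x|\le N_k\ \text{ on }[s,t].\tag{12}$$
Here $|u|\le U_k$ almost everywhere. By Lemma 5, it suffices to exclude a first time $t'\in(s,t)$ with $|y(t')|=R_k+2$. On $[s,t']$ that lemma would give $|\dot y|\le N_k$, and therefore
$$\ell(t')\ge\int_s^{t'}p_k(|y|-R_k-1)_+\,\mathrm d\tau\ge\frac{p_k}{2N_k}=k+1.$$
This contradicts $\ell(t')<\ell(t)\le k+1$.

*Step 5: Locking occurs before $T/2$.* Choose $j$ with $|x_0|\le R_j$ and apply (12) with $s=0$ and $k=j$. If $t_{j+1}\le T$, then $|x(t_{j+1})|\le m_{j+1}$, and Steps 2 and 3 give global existence. Otherwise all states remain bounded up to time $T$. In either case the solution exists beyond $T$.

Since $\sum_k\delta_k=T/8$ and $\ell(T/8)$ is finite, there is a first $k$ with $t_{k+1}\ge t_k+\delta_k$. It satisfies $t_k<T/8$. As $\dot\ell\ge8/T$ on $[0,T/2]$, we also have $t_{k+1}\le T/4$.

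On $[t_k,t_k+\delta_k]$, the variable $\ell$ increases by at most one. Thus (9) holds with $w=\mathrm{sat}_{R_k}(\hat x_1)$, which is $\Lambda_k$-Lipschitz by Step 1. Lemma 6 gives a time $s$ in this interval with $|y(s)|\le R_k+1$ and $|x(s)|\le M_k$. By (12), $|x(t_{k+1})|\le N_k\le m_{k+1}$. By Step 3, the solution locks before $T/2$. Lemma 4(3) now proves (c).

*Step 6: Uniform bounds.* Let $|x_0|\le R_j$. If $t_{j+1}>T$, then $|x|\le N_j$ and $\ell\le j+17$ for all time. Otherwise, (12) and Step 3, applied at $t_{j+1}$, show that the solution locks on level $j+1$ or $j+2$. Step 2 and (11) then give, for all time,
$$|x|\le R_{j+2},\qquad \ell\le j+19+TH(R_{j+2}).$$
A bound on $\ell$ also bounds $\hat x$ and $u$. This proves (a).

*Step 7: No early arrival.* If $x_0\ne0$, then $y$ does not vanish identically on any interval $[0,t]$ with $t>0$. Hence $a(t)>0$ for $t>0$. By Lemma 4(2), it suffices to find a locking time $s'>0$ such that $x\ne0$ on $[0,s']$.

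If $|x_0|>1$, let $s$ be the first time at which $|x|=1$. Since $m_k\ge1$ for every $k$, Step 3 provides such an $s'$.

If $|x_0|\le1$, the level remains zero on $[0,\theta_0]$, and $\|e(0)\|_{\rm h}\le\|x_0\|_{\rm h}\le1$. By Lemma 1 and $c_0/\omega_0\le\theta_0$, the solution is locked at $s'=\theta_0\|x_0\|_{\rm h}$. Moreover,
$$|x(t)|\le|x_0|+\|x_0\|_{\rm h}/4\qquad(0\le t\le s').\tag{13}$$
Suppose that $x(t)=0$ for some $t\le s'$. Integrating backward gives $|x_i(0)|\le B_0t^{n+1-i}$. Hence $\|x_0\|_{\rm h}\le B_0t\le\|x_0\|_{\rm h}/4$, so $x_0=0$. This proves (d).

*Step 8: Stability.* Let $|x_0|\le1$, take $s'$ as in (13), and put $V_0=\max_{[0,s']}V(x)$. Since $x_1=z_1V^n(1+V)^\alpha$, there is a constant $c$ with $\min\{1,|x_1|\}\le cV(x)$ for all $x$. Lemma 4(1) gives
$$V(x(t))\le V_0+Ca(t)\le V_0+\frac{Cc}T\int_0^tV(x(\tau))\,\mathrm d\tau\qquad(0\le t\le T).$$
By Gronwall's inequality and (c), $V(x(t))\le \mathrm e^{Cc}V_0$ for all $t$. Together with (13), this proves (b). ∎

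**Remark 2.** In the setting of [11, Theorem 2], the state is measured, $f$ and $g$ are known, and $|d|\le\bar d$. The substitution $u=g^{-1}(v-f)$ used there produces an admissible plant with $\varphi\equiv1$ and $\psi\equiv\max\{1,\bar d\}$. Theorem 1 therefore gives the conclusion of that theorem in every order $n\ge2$, and it removes the exceptional initial conditions.

**Remark 3.** Saturating an observer-based feedback is a device from semiglobal stabilization [28, 29]. Moving through a list of controllers by a monotone index goes back to switching adaptive control [30], and the output error of a differentiator has been used to detect its convergence in [31]. In (10), Lemma 6 makes the search end before a deadline that is independent of $x_0$. Steps 3 and 7 make it end before the uncertainty can drive the state to zero.

**Remark 4.** Time enters (10) only through bounded functions. The gains actually used are bounded on each bounded set of initial states, but may grow with that set. The recursion is conservative and is not offered as a practical tuning rule.

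### 4.2 Necessity of the Growth Condition

**Theorem 2.** Suppose that (G) fails. For every $T>0$ and every nonsingular controller (3), there are an admissible plant with $f=0$ and $g=1$, and a closed-loop Filippov solution, such that the solution either escapes in finite time or has $x(T)\ne0$.

**Proof.** The first two cases use the escape mechanism of [15], through the following observation.

Fix $R$. By local boundedness and the existence theorem for inclusions [19, §7], there are $\tau,U>0$ with this property: for every continuous $y:[0,t_*)\to[-R,R]$ with $t_*\le\tau$, the inclusion
$$(\dot\varepsilon,u)\in\mathcal F[(G,K)](t,\varepsilon,y(t)),\qquad\varepsilon(0)=0,$$
has a solution on $[0,t_*)$ with $|u|\le U$. Suppose that $y$ is smooth and that $x=(y,\dots,y^{(n-1)})$ satisfies
$$|y^{(n)}|\le\tfrac12\varphi(\rho(x)),\qquad \varphi(\rho(x))\ge2U,\qquad |x(t)|\to\infty\ \text{ as }t\to t_*.\tag{14}$$
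Then $\vartheta(t)=(y^{(n)}(t)-u(t))/F(x(t))$ lies in $[-1,1]$. Take a Borel version of $\vartheta$, extend it by zero, and put $d(t,\xi)=\vartheta(t)F(\xi)$. This disturbance is admissible and continuous in $\xi$. Hence $(x,\varepsilon)$ is a closed-loop Filippov solution, and it escapes.

*Case 1: $n=2$.* Let $\dot x_2=\varphi(x_2)/2$, with $x(0)=(0,v)$ and $v>0$. This solution escapes at $t_*=2\int_v^\infty\mathrm dr/\varphi(r)$, and $0\le y\le2\int_v^\infty r\,\mathrm dr/\varphi(r)$. As $v\to\infty$, both integrals tend to zero and $\varphi(v)\to\infty$. For large $v$, the observation applies with $R=1$.

*Case 2: $n\ge3$ and $\liminf\varphi(r)/r^n>0$.* There is $c>0$ with $\varphi(r)\ge cr^n$ for all $r$. Put $s=t_*-t$ and $y=R\sin(\ln s)$, where $R\ge3$. Then
$$\dot y=-\frac{R\cos(\ln s)}s,\qquad \ddot y=-\frac{R(\sin(\ln s)+\cos(\ln s))}{s^2},\qquad |y^{(n)}|\le\frac{n!\,R}{s^n}.$$
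Since $\max\{|\cos\phi|,|\sin\phi+\cos\phi|\}\ge1/3$ for all $\phi$, we have $\rho(x)\ge\sqrt{R/3}/s$. As $n>2$, we can fix $R$ with $c(R/3)^{n/2}\ge2\,n!\,R$. Then (14) holds for all sufficiently small $t_*$.

*Case 3: $n\ge3$ and $\limsup\varphi(r)/r^n=\infty$.* Consider the loop with $f=d=0$, $g=1$ and zero initial state. If one of its solutions escapes, we are done. Otherwise Lemma 2 gives $\eta\in(0,1]$ and $B$ with the following property. If a continuous signal $\nu$ with $|\nu|\le\eta$ is added to the measurement, the resulting solutions $(x^\circ,\varepsilon)$ exist on $[0,T]$ and satisfy $|x^\circ|\le B$ there.

Take $\nu=\eta\sin\omega t$, and put $y=x_1^\circ+\nu$ and $x=(y,\dots,y^{(n-1)})$. The controller receives exactly $y$, and $y^{(n)}=u+\nu^{(n)}$. At every time, $|\dot\nu|\ge\eta\omega/\sqrt2$ or $|\ddot\nu|\ge\eta\omega^2/\sqrt2$. Since $B$ is independent of $\omega$, for large $\omega$ we obtain
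$$\rho(x(t))\ge r:=\eta\omega/2\qquad(0\le t\le T).$$
By the hypothesis of this case, there are arbitrarily large $\omega$ for which
$$|\nu^{(n)}|\le\eta(2/\eta)^nr^n\le\varphi(r)\le F(x(t)).$$
For such an $\omega$, put $d(t,\xi)=\nu^{(n)}(t)F(\xi)/F(x(t))$ on $[0,T]$, and $d=0$ afterwards. This disturbance is admissible, and $(x,\varepsilon)$ is a Filippov solution of the corresponding loop without measurement noise. It has $x(T)\ne0$. ∎

**Remark 5.** For the class (1), (2) and nonsingular controllers, Theorems 1 and 2 show that three statements are equivalent: (G) holds; fixed-time convergence is achievable for some $T$; exact prescribed-time stabilization is achievable for every $T$. The necessity concerns the whole uncertainty class. It makes no claim about an individual known plant, or about hybrid or infinite-dimensional controllers.

### 4.3 Accuracy under Measurement Noise

**Theorem 3.** Assume (G), and replace $y$ in (10) by $y+\nu(t)$, where $\nu$ is measurable and $|\nu|\le\bar\nu$. For each $R>0$ there are $\nu_*,c>0$ with the following property. If $|x_0|\le R$ and $\bar\nu\le\nu_*$, then for every admissible plant, every maximal solution exists on $[0,\infty)$, is bounded, and satisfies
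$$|x_i(t)|\le c\,\bar\nu^{(n+1-i)/n}\qquad(t\ge T,\ i=1,\dots,n).$$

**Proof.** We first show that there is $\vartheta>0$ such that, for $0<|x|\le1$ and $\|\hat x-x\|_{\rm h}\le\vartheta V(x)$,
$$V(\hat x)\ge V(x)/2,\qquad \dot V(x)\le-\mu/2\quad\text{for all }u\in-\Gamma(\hat x)\mathrm{Sign}(\sigma(\hat x)).\tag{15}$$
The following limits are uniform as $\vartheta\to0$. By the form of $\Delta$, we have $\Delta(V(x))^{-1}(\hat x-x)\to0$, so $Q(V(x),\hat x)\to1$. By (7), $V(\hat x)/V(x)\to1$. Hence $\sigma(\hat x)-\sigma(x)\to0$ and $\Gamma(\hat x)-\Gamma(x)\to0$.

Since $u$ is bounded and $\sigma(\hat x)u=-\Gamma(\hat x)|\sigma(\hat x)|$, it follows that $\sigma(x)u+\Gamma(x)|\sigma(x)|\to0$. The control gain is bounded on $|x|\le1$, and $\beta\ge\lambda^n$. So the last factor in (8) is at most $-1/2$ for small $\vartheta$, which proves (15).

Now suppose that the theorem fails. By Theorem 1, there is then a sequence of solutions with $0<\bar\nu_j\to0$, the $j$th of which violates the conclusion with $c=j$. By Lemma 2, a subsequence converges uniformly on $[0,T]$ to a noise-free relaxed solution. This limit has $\hat x=x$ and $V\le C\chi$ on $[3T/4,T]$. After time $T$, the variable $\ell$ increases by at most $16$. Hence the levels are bounded uniformly in $j$ and $t$.

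Choose $3T/4\le T_1<T_2<T$ such that $V(x)\le2C\chi(T_1)$ implies $|x|\le1/2$, and the limiting $\ell$ takes no integer value on $[T_1,T_2]$. Let $j$ be large. Let $[T_1,T_*)$ be the maximal interval on which the $j$th solution exists and satisfies $|x|,|\hat x|<1$. Then $T_*>T$.

On this interval the saturations are inactive, and the scaled errors of Step 1 obey (5) with the noise $\nu$. The error at $T_1$ tends to zero with $j$, and the level is constant on $[T_1,T_2]$. Apply the second estimate of Lemma 1 on $[T_1,T_2]$, and then the first estimate level by level. As the number of levels is uniformly bounded, we obtain
$$\|\hat x-x\|_{\rm h}\le c'\bar\nu_j^{1/n}\quad\text{on }[T_2,T_*),$$
with $c'$ independent of $j$. Put
$$v_j(t)=\max\{2C\chi(t),\ c'\bar\nu_j^{1/n}/\vartheta\}.$$
If $V(x)>v_j$, then (15) gives $\tilde V(\hat x)\ge V(x)/(2C)>\chi\ge a\chi$. The attracting feedback is therefore active, and $\dot V\le-\mu/2$.

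Also $|\dot v_j|\le\pi C/T<\mu/2$, and $V(x(T_2))\le v_j(T_2)$ for large $j$. Hence $V(x)\le v_j$ on $[T_2,T_*)$. For large $j$ this gives $|x|\le1/2$ and $|\hat x|\le3/4$, so $T_*=\infty$.

For $t\ge T$ we conclude that $V(x)\le c'\bar\nu_j^{1/n}/\vartheta$. Since $x=\Delta(V)z$ with $z$ bounded, the asserted estimate holds with a constant independent of $j$. This is a contradiction. ∎

**Remark 6.** These exponents are the usual ones for exact differentiation [20], and the usual argument shows that no controller satisfying Definition 1 can improve them. Take $f=0$, $g=1$, $y=\bar\nu\sin(\bar\nu^{-1/n}t)$, $d=y^{(n)}$ and $\nu=-y$. Then $|d|\le1$, and the measurement coincides with that of the zero solution, whose input is $u=0$. Thus this motion is a closed-loop solution, and $x_i$ has amplitude $\bar\nu^{(n+1-i)/n}$.

### 4.4 Examples

**Example 1.** The Van der Pol circuit considered in [11] is
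$$\dot x_1=x_2,\qquad \dot x_2=-2x_1+3(1-x_1^2)x_2+u+d,\qquad |d|\le2.15.$$
It satisfies (2) with $\psi(s)=4(1+s^2)$ and $\varphi(r)=1+r$. By Theorem 1, every nonzero initial state can be brought to rest exactly at $T$, without measuring $x_2$ or cancelling the nonlinearity.

**Example 2.** For $n=2$ and $\varphi(r)=(1+r^2)\ln^p(\mathrm e+r)$ with $p\ge0$, the problem is solvable exactly when $p\le1$. For $n\ge3$, it is solvable for $\varphi(r)=1+r^n/\ln(\mathrm e+r)$ and unsolvable for $\varphi(r)=1+r^n$.

**Example 3.** Let $n\ge3$, $r_1=2$ and $r_{j+1}=r_j^4$. Let $\varphi=r_j^{2n}$ on $[r_j,r_{j+1}-1]$, and extend it continuously and monotonically with values at least $1$. The ratio $\varphi(r)/r^n$ has lower limit zero and upper limit infinity.

The proof of Lemma 5 uses only the lower limit. So every trajectory with bounded input and output is bounded, and the escape obstruction of [15] is absent. Nevertheless, Theorem 2 rules out fixed-time convergence for this class.

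## 5 Conclusion

For single-input integrator chains with the matched uncertainty bounds (2), condition (G) is necessary and sufficient for exact prescribed-time stabilization by finite-dimensional, locally bounded output feedback. When it holds, a sliding mode controller of order $n+2$ assigns the first arrival time for every nonzero initial state and every admissible uncertainty. On bounded sets of initial states, it also has accuracy of optimal order under sufficiently small noise. Less conservative gains and unmatched uncertainties remain to be studied.
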